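# The exact average-case rate of alternating projections in semidefinite and conic feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drusvyatskiy, Li and Wolkowicz proved that alternating projections converge at the rate $\mathcal O(1/\sqrt k)$ on almost every semidefinite feasibility problem. We show that this rate cannot be improved on average, and we find the constant. Fix a closed, convex, pointed cone $\mathcal K$ with nonempty interior in dimension $N$, and impose $1\le m<N$ Gaussian linear equations with a nonzero right-hand side. Start the method at the least-norm solution of the equations. As $k\to\infty$, the mean relative error after $k$ iterations is asymptotic to an explicit multiple of $v_m(\mathcal K)/\sqrt k$, where $v_m(\mathcal K)>0$ is a conic intrinsic volume. The expected number of iterations needed to reach any relative accuracy $\varepsilon\in(0,1)$ is infinite. The leading term comes entirely from problems that satisfy Slater's condition.

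**Key words:** Alternating projections, average-case analysis, semidefinite feasibility, conic intrinsic volumes, Grassmann condition number

**AMS Subject Classification:** 90C22, 65K10, 52A22, 60D05

## 1 Introduction

This paper takes up a generic convergence guarantee of Drusvyatskiy, Li and Wolkowicz [8] for the feasibility problem

$$\text{find}\quad y\in\mathcal V\cap\mathcal K,\qquad \mathcal V=\{y:\mathcal Ay=b\},$$

where $\mathcal K=\mathcal S^n_+$ is the positive semidefinite cone. Combining Sturm's error bounds [18] with the analysis of [7], they bound the rate of alternating projections in terms of the singularity degree. They then show that, for a given $b$ and almost every $\mathcal A$, this degree is at most one once $\mathcal V$ is translated by the displacement vector. The iterates therefore converge at the rate $\mathcal O(1/\sqrt k)$, whether or not the problem is feasible.

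There are reasons to suspect that this guarantee is loose. Convergence is linear under Slater's condition, and the untranslated random instances in [8] converge visibly faster than the translated ones. However, the constants in such statements depend on the instance. We ask what rate remains when the error is averaged over the data.

The answer is exactly $1/\sqrt k$. Let $\mathcal K$ be any *proper* cone (closed, convex, pointed, with nonempty interior) in dimension $N$. Let $\mathcal A$ have $1\le m<N$ independent standard Gaussian rows, and let $b\ne0$. Start at the least-norm point of $\mathcal V$, and write $y_k\in\mathcal V$ for the iterates and $\bar y$ for their limit. For fixed $\mathcal K$, $m$ and $\varepsilon\in(0,1)$, we prove that as $k\to\infty$,

$$\mathbb E\,\frac{|y_k-\bar y|}{|\bar y|}\sim\frac{\sqrt\pi}{2}\,\frac{\kappa}{\sqrt k},\qquad \mathbb P\Big(\frac{|y_k-\bar y|}{|\bar y|}>\varepsilon\Big)\sim\kappa\sqrt{\frac{\log(1/\varepsilon)}{k}}.$$

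Here

$$\kappa:=\mu_m\,\mu_{N-m}\,v_m(\mathcal K)>0,\qquad \mu_j:=\sqrt2\,\frac{\Gamma((j+1)/2)}{\Gamma(j/2)},\tag{1.1}$$

and $v_m(\mathcal K)$ is the $m$-th conic intrinsic volume. The singularity degree is not the cause of this rate. The leading term comes from strictly feasible problems in which $\ker\mathcal A$ enters the cone at an angle of order $1/\sqrt k$. All infeasible problems together contribute $o(1/\sqrt k)$.

Earlier exact rates concern individual instances. Ochiai, Sekiguchi and Waki [15, 16] compute such rates and show that the bound of [8] is attained at singularity degree two in $\mathcal S^3$. Slow regions of first-order conic methods are studied in [12]. Condition numbers give upper bounds for elementary feasibility algorithms [9]. The closest probabilistic work is that of Amelunxen and Bürgisser [2], who bound the tail of the Grassmann condition number by intrinsic volumes. That rare inputs can make an expected running time infinite goes back to Kostlan's analysis of the power method [13]; see also [3].

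A tail bound for a condition number does not determine the rate of an algorithm. One must identify which ill-conditioned instances are really slow, compute the trajectory on them, and control the distance to the limit on infeasible problems. To our knowledge, the average rate was not previously known for $\mathcal S^n_+$ or for the nonnegative orthant.

Section 2 collects estimates for a fixed instance. Section 3 bounds the mean error away from ill-posed instances. Section 4 describes the method near ill-posed instances, and Section 5 derives the exact rate.

## 2 Alternating projections on a fixed instance

Throughout, $\mathcal K$ is a proper cone in a Euclidean space $\mathbf E$ of dimension $N$, and $1\le m\le N-1$. The polar cone is $\mathcal K^\circ=\{z:\langle z,x\rangle\le0\text{ for all }x\in\mathcal K\}$. We write $P_Q$ for the projection onto $Q$ and $B(z,a)$ for a closed ball. The letter $C$ denotes positive constants that depend only on $\mathcal K$.

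Fix $c_0\in(0,1]$ such that each of $\mathcal K$ and $\mathcal K^\circ$ contains a ball of radius $c_0$ centered at a unit vector. Let $-f$ be the center for $\mathcal K^\circ$, so that $\langle f,x\rangle\ge c_0|x|$ on $\mathcal K$.

For a linear subspace $U$, define

$$\alpha(U):=\min_{x\in\mathcal K,\,|x|=1}\operatorname{dist}(x,U),\qquad \beta(U):=\min_{z\in\mathcal K^\circ,\,|z|=1}|P_Uz|,\qquad \vartheta(U):=\max\{\alpha(U),\beta(U)\}.$$

We have $\alpha(U)>0$ exactly when $U\cap\mathcal K=\{0\}$, and $\beta(U)>0$ exactly when $U$ meets $\operatorname{int}\mathcal K$. Thus at most one of the two is positive. Replacing $(\mathcal K,U)$ by $(\mathcal K^\circ,U^\perp)$ interchanges them. For orthogonal $O$, we have $|\vartheta(OU)-\vartheta(U)|\le\|O-I\|$ in the operator norm. The quantity $1/\vartheta(U)$ is the Grassmann condition number [2].

**Lemma 2.1 (Deep vectors).** *If $\beta(U)>0$, some unit vector $z\in U$ satisfies $B(z,c_0\beta(U))\subset\mathcal K$. If $\alpha(U)>0$, some unit vector $z\in U^\perp$ satisfies $\langle z,x\rangle\le-c_0\alpha(U)|x|$ for all $x\in\mathcal K$.*

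*Proof.* Every convex combination of unit vectors of $\mathcal K^\circ$ has norm at least $c_0$. The projections of these combinations onto $U$ therefore form a compact convex set at distance at least $c_0\beta(U)$ from the origin. If $q$ is its least-norm element, take $z=-q/|q|$. The second assertion is the first one for $(\mathcal K^\circ,U^\perp)$. □

Relative errors do not change when $\mathcal V$ is rescaled. We therefore define an *instance* to be an affine subspace $\mathcal V$ of codimension $m$ at distance one from the origin. Write

$$\mathcal V=u+L,\qquad u\in L^\perp,\quad|u|=1,\qquad M:=L\oplus\mathbf Ru.$$

The method is $y_0=u$, $y_{k+1}=P_{\mathcal V}P_{\mathcal K}y_k$. The convex function $F:=\frac12\operatorname{dist}^2(\cdot,\mathcal K)$ has the firmly nonexpansive gradient $\nabla F=P_{\mathcal K^\circ}$, and

$$y_{k+1}=y_k-P_Lr_k,\qquad r_k:=\nabla F(y_k).$$

Put $d_k:=|r_k|$, $\tau_k:=|P_Lr_k|$ and $g:=\operatorname{dist}(\mathcal V,\mathcal K)\le1$.

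Call an instance *regular* if $\vartheta(L)>0$ and $\vartheta(M)>0$. On a regular instance the distance $g$ is attained: the instance is feasible if $\beta(L)>0$, and $F$ is coercive on $\mathcal V$ if $\alpha(L)>0$. Hence $y_k$ converges to a minimizer $\bar y$ of $F$ on $\mathcal V$ [4]. The displacement vector $\bar r:=\nabla F(\bar y)$ lies in $L^\perp$ and has norm $g$. Set

$$R:=|\bar y|\ge1,\qquad e_k:=|y_k-\bar y|/R.$$

For a feasible instance, $p$ denotes the least-norm point of $\mathcal V\cap\mathcal K$.

**Lemma 2.2 (Basic estimates).** *On a regular instance, $\tau_{k+1}\le\tau_k\le d_k\le1$ and*

$$d_k^2-d_{k+1}^2\ge\tau_k^2+\tau_{k+1}^2,\tag{2.1}$$

$$d_k^2\le\operatorname{dist}^2(z,\mathcal K)+|z|^2/k\qquad(z\in\mathcal V,\ k\ge1).\tag{2.2}$$

*If $z$ minimizes $F$ on $\mathcal V$, then $|y_k-z|$ is nonincreasing and at most $|z|$. In particular $e_{k+1}\le e_k\le1$ and $|y_k|\le2R$. Moreover $\tau_k\le3R/k$ for $k\ge1$.*

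*Proof.* These are standard facts about gradient descent [5]. The steps decrease because the iteration map is nonexpansive. For $\phi=F|_{\mathcal V}$, the inequality

$$\phi(y)\ge\phi(y')+\langle\nabla\phi(y'),y-y'\rangle+\tfrac12|\nabla\phi(y)-\nabla\phi(y')|^2$$

at $(y_k,y_{k+1})$ gives (2.1). The one-step estimate

$$2F(y_{k+1})-2F(z)\le|y_k-z|^2-|y_{k+1}-z|^2$$

and the bound $|y_0-z|\le|z|$ give (2.2) and the assertion about minimizers. Finally, for $k\ge2$ and $j=\lfloor k/2\rfloor\ge k/3$, we have $j\tau_k^2\le d_j^2-g^2\le R^2/j$. □

The next lemma is a quantitative form of the classical linear convergence argument [11].

**Lemma 2.3 (An angle condition).** *Suppose that a regular feasible instance satisfies $\tau_k\ge\sigma d_k$ for all $k$, where $\sigma>0$. Then for $l>k\ge1$,*

$$d_{k+1}\le\frac{d_k}{1+\sigma^2},\qquad \sigma|y_l-y_{k+1}|\le d_k-d_l,\qquad e_{k+1}\le\frac3{k\sigma^2}.$$

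*The hypothesis holds with $\sigma=\beta(L)$ if this is positive. It also holds with $\sigma=a/|z|$ whenever $z\in\mathcal V$, $a>0$ and $B(z,a)\subset\mathcal K$.*

*Proof.* By (2.1),

$$d_k^2-d_{k+1}^2\ge\tau_{k+1}(\tau_k+\tau_{k+1})\ge\sigma\tau_{k+1}(d_k+d_{k+1}).$$

Thus $d_k-d_{k+1}\ge\sigma\tau_{k+1}\ge\sigma^2d_{k+1}$, which gives the first two estimates. The third follows from $|\bar y-y_{k+1}|\le d_k/\sigma\le\tau_k/\sigma^2$.

The choice $\sigma=\beta(L)$ works because $r_k\in\mathcal K^\circ$. For the other choice, $\langle r_k,y_k\rangle\ge0$ gives $ad_k\le\langle r_k,y_k-z\rangle\le\tau_k|z|$. □

**Definition 2.4 (Margin).** The *margin* $\omega\in(0,1]$ of a regular instance is

$$\omega:=\begin{cases}\beta(L)&\text{if }\beta(L)>0,\\ \beta(M)&\text{if }\beta(L)=0\text{ and the instance is feasible},\\ g/R&\text{if the instance is infeasible.}\end{cases}$$

**Proposition 2.5 (Properties of the margin).** *Every regular instance satisfies $\min\{\vartheta(L),\vartheta(M)\}\le C\omega$. Every regular feasible instance satisfies $e_k\le C/(k\omega^2)$ for $k\ge1$.*

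*Proof.* The first assertion needs proof only for an infeasible instance, where $\vartheta(L)=\alpha(L)>0$. Let $\bar x=P_{\mathcal K}\bar y$. Either $\bar x=0$ and $g/R=1$, or the angle between $\bar x$ and $\bar y\in M$ has sine $g/R$. Hence $\alpha(M)\le\omega$, and we are done if $\alpha(M)>0$.

Otherwise take $0\ne z\in M\cap\mathcal K$. Infeasibility and $L\cap\mathcal K=\{0\}$ force $\langle u,z\rangle<0$. Scale $z$ so that $\langle u,z\rangle=-1$, which gives $\bar y+z\in L$. The point $\bar x+z\in\mathcal K$ is then within $g$ of $L$, and its norm is at least $c_0(|\bar x|+1)\ge c_0R$. Thus $\alpha(L)\le\omega/c_0$.

Now consider a feasible instance. Lemma 2.1, applied to $L$ or to $M$ as in the definition of $\omega$, gives a unit vector $z_0$ with $B(z_0,c_0\omega)\subset\mathcal K$. We claim that $0\le\langle u,z_0\rangle\le1/|p|$. This is clear when $z_0\in L$. In the other case $L\cap\mathcal K=\{0\}$, so $\langle u,\cdot\rangle$ is positive on the convex set $(M\cap\mathcal K)\setminus\{0\}$. Then $z_0/\langle u,z_0\rangle$ is feasible, and the claim follows. The point

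$$z:=|p|z_0+\big(1-|p|\langle u,z_0\rangle\big)p$$

lies in $\mathcal V$, has norm at most $2|p|$, and satisfies $B(z,c_0\omega|p|)\subset\mathcal K$. Apply Lemma 2.3. □

## 3 Random instances and the mean error away from ill-posedness

The instances form a compact space on which the orthogonal group acts transitively. Let $\mathbb P$ be the invariant probability measure. It is the law of the rescaled set $\{y:\mathcal Ay=b\}$ when $b\ne0$ and $\mathcal A$ is standard Gaussian. The same is true when $\mathcal A$ is uniform, for Lebesgue measure, on a Frobenius ball centered at the origin.

Under $\mathbb P$, the subspaces $L$ and $M$ are uniformly distributed. Given $L$, the vector $u$ is uniform on the unit sphere of $L^\perp$. Given $M$, it is uniform on the unit sphere of $M$.

Part (1) of the next lemma is known, with an explicit constant [2]. We reprove it on the way to part (2).

**Lemma 3.1 (Nearly touching subspaces).** *Let $U$ be a uniformly random subspace of dimension $j$, where $1\le j\le N-1$.*

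(1) *$\mathbb P(\vartheta(U)\le t)\le Ct$ for all $t>0$.*

(2) *Every weak cluster point, as $t\downarrow0$, of the measures $t^{-1}\mathbb P(U\in\cdot\,,\ \vartheta(U)\le t)$ is carried by subspaces for which $U\cap\mathcal K$ and $U^\perp\cap\mathcal K^\circ$ are single rays.*

*Proof.* Put $U_0=U\cap f^\perp$ and $H=U_0^\perp$. Almost surely $U=U_0\oplus\mathbf R\xi$ for a unit vector $\xi\in H$ with $\langle f,\xi\rangle>0$. The variable $\langle f,\xi\rangle^2=|P_Uf|^2$ has the law $\mathrm{Beta}(\frac j2,\frac{N-j}2)$. By invariance, given $U_0$, the density of $\xi$ on the unit sphere of $H$ is proportional to $\langle f,\xi\rangle^{j-1}$ on the positive hemisphere. In particular it is bounded.

Since $f\in H$, the cone $Q=P_H\mathcal K$ is proper in $H$. Let $\Sigma$ be the set of unit vectors in its boundary. We claim that, for small $t$,

$$\vartheta(U)\le t\quad\Longrightarrow\quad\operatorname{dist}(\xi,\Sigma)\le Ct.\tag{3.1}$$

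If $\xi\notin Q$, take a unit $x\in\mathcal K$ within $t$ of $U$. Then $|P_Hx-s\xi|\le t$ for some $s$, and pairing with $f$ gives $s\ge c_0-t$. Thus $\operatorname{dist}(\xi,Q)\le Ct$. If $\xi\in Q$, take a unit $z\in\mathcal K^\circ$ with $|P_Uz|\le t$. The vector $z'=z-P_{U_0}z-tf/c_0$ lies in $\mathcal K^\circ\cap H$, which is the polar of $Q$ in $H$. It satisfies $|z'|\ge\frac12$ and $|\langle z',\xi\rangle|\le Ct$, so a supporting hyperplane of $Q$ passes within $Ct$ of $\xi$. This proves (3.1).

Central projection onto $\{\langle f,\cdot\rangle=1\}$ is uniformly bi-Lipschitz near $\Sigma$. It takes $\Sigma$ to the boundary of a convex body of diameter at most $2/c_0$. Hence the $t$-neighborhood of $\Sigma$ in the sphere has volume at most $Ct$, which gives (1).

For a closed subset of a convex hypersurface, Minkowski content equals Hausdorff measure [10, 3.2.39]. Define the finite measure

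$$\nu^*(Z):=\mathbb E\,\mathcal H^{N-j-1}\{\xi'\in\Sigma:U_0\oplus\mathbf R\xi'\in Z\}.$$

Let $\nu$ be a cluster point, let $Z$ be compact, and let $Z^\eta$ be its open $\eta$-neighborhood. By (3.1), the portmanteau theorem and the reverse Fatou lemma,

$$\nu(Z)\le\nu(Z^\eta)\le C\nu^*(\operatorname{cl}Z^{2\eta}).$$

Letting $\eta\downarrow0$ gives $\nu\le C\nu^*$. For $\xi'\in\Sigma$, the cone $(U_0\oplus\mathbf R\xi')^\perp\cap\mathcal K^\circ$ is the normal cone to $Q$ at $\xi'$. It is a ray for almost every $\xi'$, because convex functions are differentiable almost everywhere. This proves the assertion about $U^\perp\cap\mathcal K^\circ$. Applying it to $(\mathcal K^\circ,U^\perp)$ proves the other one. □

If $m=1$, then $M=\mathbf E$ and $\vartheta(M)=1$. So in all cases almost every instance is regular. From now on, events consist of regular instances only, although their limit points need not be regular.

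**Definition 3.2 (Simple instances).** An instance is of *type I* if $\vartheta(L)=0$ and $L^\perp\cap\mathcal K^\circ$ is a ray not orthogonal to $u$. It is of *type II* if $M\cap\mathcal K$ is a ray not orthogonal to $u$. It is *simple* if it is of either type.

**Corollary 3.3 (Negligible events).** *Let $t_i\downarrow0$, and let $B_i\subset\{\min\{\vartheta(L),\vartheta(M)\}\le t_i\}$ be events. Suppose that no simple instance is a limit of instances $\mathcal V_i\in B_i$ along a subsequence of indices. Then $\mathbb P(B_i)=o(t_i)$.*

*Proof.* Restrict $t_i^{-1}\mathbb P$ to $\{\vartheta(L)\le t_i\}$ and, separately, to $\{\vartheta(M)\le t_i\}$. From any subsequence we can extract one along which both restrictions converge weakly. Conditional uniformity of $u$ passes to the limits, since averaging over $u$ preserves continuity. By Lemma 3.1, the first limit is carried by instances of type I and the second by instances of type II.

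Let $\nu$ be their sum, and put $Z_l=\operatorname{cl}\bigcup_{i\ge l}B_i$. Along our subsequence, $\limsup\mathbb P(B_i)/t_i\le\nu(Z_l)$ for every $l$. The right side decreases to $\nu(\bigcap_lZ_l)=0$. □

We now bound the mean error on instances with a large margin. For infeasible instances we use an averaging argument in place of a pointwise error bound. A nearly stationary iterate far from $\bar y$ forces the optimal value to bend downward under small rotations of $\mathcal V$. Invariance of $\mathbb P$ limits how much bending there can be.

**Proposition 3.4 (Mean error at large margin).** *For all $t>0$ and $k\ge1$,*

$$\mathbb P(\omega\le t)\le Ct,\qquad\mathbb E[e_k;\ \omega\ge t]\le\frac C{kt}.$$

*In particular $\mathbb E\,e_k\le C/\sqrt k$.*

*Proof.* The first bound follows from Proposition 2.5 and Lemma 3.1. It implies $\mathbb E[\omega^{-2};\omega\ge t]\le C/t$, so Proposition 2.5 handles the feasible instances in the second bound. We treat the infeasible ones in three steps.

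*Step 1: localization.* For powers of two $\lambda\le1\le\rho$, put $\gamma=\lambda\rho$. Let $\mathcal C$ be the set of infeasible instances with $\lambda\le g/R<2\lambda$ and $\rho\le R<2\rho$, and discard the pairs for which it is empty. On $\mathcal C$ we have $\gamma\le g<4\gamma$. Use the metric

$$\delta(\mathcal V,\mathcal V'):=\min\{\|O-I\|:O\text{ orthogonal},\ O\mathcal V=\mathcal V'\},$$

and define

$$\mathcal N_{\lambda,\rho}:=\{\delta(\cdot,\mathcal C)<\lambda/8\},\qquad D_\rho(\mathcal V):=\min\{\operatorname{dist}(y,\mathcal K):y\in\mathcal V,\ |y|\le4\rho\}.$$

The function $D_\rho$ is $4\rho$-Lipschitz and equals $g$ on $\mathcal C$. Hence $\gamma/2\le D_\rho\le5\gamma$ on $\mathcal N_{\lambda,\rho}$. Since $D_\rho$ is nonincreasing in $\rho$, for fixed $\lambda$ an instance lies in at most four of these neighborhoods. On each of them $\min\{\vartheta(L),\vartheta(M)\}\le C\lambda$, by Proposition 2.5. Therefore $\sum_\rho\mathbb P(\mathcal N_{\lambda,\rho})\le C\lambda$. It now suffices to prove

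$$\mathbb E[e_k;\mathcal C]\le\frac C{k\lambda^2}\,\mathbb P(\mathcal N),\qquad\mathcal N:=\mathcal N_{\lambda,\rho},\tag{3.2}$$

and then sum over $\rho$ and over $\lambda>t/2$.

*Step 2: second differences.* Put $q=N(N-1)/2$ and $h=24q/(k\lambda)$. If $h>\lambda/16$, then (3.2) follows from $e_k\le1$. Assume $h\le\lambda/16$.

In an orthonormal basis, let $\Omega$ be one of the $q$ elementary skew-symmetric matrices $E_{ij}-E_{ji}$, and let $O=\exp(h\Omega)$. Since $\nabla F$ is 1-Lipschitz and $|\nabla F(y)|\le|y|$,

$$F(O^{\pm1}y)\le F(y)\pm h\langle\nabla F(y),\Omega y\rangle+h^2|y|^2.\tag{3.3}$$

Put $\Phi=D_\rho^2/2$ and $S(\mathcal V)=\Phi(O\mathcal V)+\Phi(O^{-1}\mathcal V)-2\Phi(\mathcal V)$. Using a minimizer that defines $\Phi(\mathcal V)$ for both signs in (3.3) gives $S\le32h^2\rho^2$ everywhere.

On $\mathcal C$, use $y_k$ for one sign and $\bar y$ for the other, in the more favorable order. Write $\Delta=|y_k-\bar y|$. Convexity gives $F(y_k)-F(\bar y)\le\tau_k\Delta$, so

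$$S\le32h^2\rho^2+\tau_k\Delta-h|G_\Omega|,\qquad G_\Omega:=\langle r_k,\Omega y_k\rangle-\langle\bar r,\Omega\bar y\rangle.$$

Let $\chi=\max\{0,1-16\,\delta(\cdot,\mathcal C)/\lambda\}$. By invariance of $\mathbb P$,

$$-\mathbb E[\chi S]=\mathbb E\big[(\chi(O\mathcal V)-\chi(\mathcal V))(\Phi(O\mathcal V)-\Phi(\mathcal V))\big]\le Ch^2\rho^2\,\mathbb P(\mathcal N).$$

Indeed, the first factor vanishes outside $\mathcal N$, and on $\mathcal N$ the two factors are bounded in absolute value by $16h/\lambda$ and $C\gamma\rho h$. The function $\chi\cdot(32h^2\rho^2-S)$ is nonnegative, and $\chi=1$ on $\mathcal C$. Restricting its integral to $\mathcal C$ yields

$$\mathbb E\big[h|G_\Omega|-\tau_k\Delta;\ \mathcal C\big]\le Ch^2\rho^2\,\mathbb P(\mathcal N).\tag{3.4}$$

*Step 3: recovering the error.* The numbers $G_\Omega$ are the coordinates of the bivector

$$r_k\wedge y_k-\bar r\wedge\bar y=\bar r\wedge(y_k-\bar y)+(r_k-\bar r)\wedge y_k.$$

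The first term on the right has norm $g\Delta$, because $\bar r\perp L$. Firm nonexpansiveness gives

$$|r_k-\bar r|^2\le\langle r_k-\bar r,y_k-\bar y\rangle\le\tau_k\Delta.$$

Using $\tau_k\le6\rho/k$, we obtain on $\mathcal C$

$$\sum_\Omega|G_\Omega|\ge g\Delta-2R\sqrt{\tau_k\Delta}\ge\frac{g\Delta}2-\frac{2R^2\tau_k}g\ge\frac{\gamma\Delta}2-2h\rho^2.$$

Also $q\tau_k\le h\gamma/4$, by the choice of $h$. Summing (3.4) over $\Omega$ therefore gives $h\gamma\,\mathbb E[\Delta;\mathcal C]\le Ch^2\rho^2\,\mathbb P(\mathcal N)$. Since $e_k\le\Delta/\rho$, this proves (3.2).

For the last assertion of the proposition, take $t=1/\sqrt k$. □

## 4 The method near a simple instance

Of the four ways to approach a simple instance listed below, only the last will contribute to the leading term.

**Proposition 4.1 (Limiting behavior).** *Let regular instances $\mathcal V_i$ converge to a simple instance $\mathcal V_0$, and let $k_i\to\infty$. Write $e_{k_i}$ for the error on $\mathcal V_i$. If $\mathcal V_0$ is of type I, let $w_0$ be the unit vector in $L_0^\perp\cap\mathcal K^\circ$, and put $\zeta_0=\langle u_0,w_0\rangle$.*

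(1) *In type II, $\alpha(L_0)>0$, so $\beta(L_i)=0$ for large $i$. If $\omega_i\to0$, then $e_{k_i}\to0$.*

(2) *In type I with $\zeta_0<0$, the instances are eventually feasible, $|p_i|$ is bounded, and $e_{k_i}\to0$.*

(3) *In type I with $\zeta_0>0$ and $\alpha(L_i)>0$ for all $i$, the instances are eventually infeasible, and $\vartheta(L_i)=o(\omega_i)$.*

(4) *In type I with $\zeta_0>0$ and $\theta_i:=\beta(L_i)>0$ for all $i$, we have $\theta_i|p_i|\to\zeta_0$. If $k_i\theta_i^2\to s\in(0,\infty)$, then $e_{k_i}\to\exp(-s)$.*

*Proof.* (1) The ray $M_0\cap\mathcal K$ is not contained in $L_0$, so $\alpha(L_0)>0$. If $y\in\mathcal V_i$ and $\operatorname{dist}(y,\mathcal K)\le1$, then $\alpha(L_i)|P_{\mathcal K}y|\le2$. Hence, for large $i$, all iterates and their limits are uniformly bounded. Now $\omega_i\to0$ implies $g_i\to0$, and (2.2) gives $d_{k_i}\to0$. Every cluster point of $y_{k_i}$ or of $\bar y_i$ therefore lies in $\mathcal V_0\cap\mathcal K$, which has at most one element.

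In the remaining cases, the polar of $P_{L_0^\perp}\mathcal K$ within $L_0^\perp$ is $\mathbf R_+w_0$. The closure of $P_{L_0^\perp}\mathcal K$ is thus the half-space $\{\langle w_0,\cdot\rangle\le0\}$ of $L_0^\perp$, and

$$\operatorname{dist}(\mathcal V_0,\mathcal K)=\max\{\zeta_0,0\}.\tag{4.1}$$

(2) Here $u_0$ lies in the interior of $P_{L_0^\perp}\mathcal K$, so $\mathcal V_0$ meets $\operatorname{int}\mathcal K$. For large $i$ there are bounded points $z_i\in\mathcal V_i$ with $B(z_i,a)\subset\mathcal K$, for a fixed $a>0$. Apply Lemma 2.3.

(3) Let $z_i\in L_i^\perp\cap\mathcal K^\circ$ be the unit vectors from Lemma 2.1. They converge to $w_0$. With $\bar x_i=P_{\mathcal K}\bar y_i$,

$$\zeta_0+o(1)=\langle z_i,u_i\rangle=\langle z_i,\bar y_i\rangle\le g_i-c_0\alpha(L_i)|\bar x_i|.$$

By (4.1), $\limsup g_i\le\zeta_0$. Hence $g_i\to\zeta_0>0$ and $\alpha(L_i)|\bar x_i|\to0$. Since $R_i\le|\bar x_i|+1$ and $\alpha(L_i)\to0$, we get $\alpha(L_i)R_i/g_i\to0$.

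(4) We drop the index $i$; all $o(1)$ terms refer to $i\to\infty$. We have $\theta\to0$, and Lemma 2.3 applies with $\sigma=\theta$.

Let $j=\lceil\theta^{-1/2}\rceil$. Apply (2.2) to the projection onto $\mathcal V$ of an arbitrary fixed point of $\mathcal V_0$. Together with (4.1), this gives $d_j\le\zeta_0+o(1)$. Also $|y_{j+1}|\le j+2=o(1/\theta)$. By Lemma 2.3,

$$\theta|y_l|\le\zeta_0-d_l+o(1)\qquad\text{uniformly in }l>j.$$

For the reverse inequality, choose a unit $z\in\mathcal K^\circ$ with $|P_Lz|=\theta$. Then $z\to w_0$, and uniformly in $y\in\mathcal V$,

$$\operatorname{dist}(y,\mathcal K)\ge\langle z,y\rangle\ge\zeta_0-o(1)-\theta|y|.\tag{4.2}$$

Consequently

$$\theta|y_l|=\zeta_0-d_l+o(1)\qquad\text{uniformly in }l>j.\tag{4.3}$$

Taking $l=j+1$ gives $d_{j+1}\to\zeta_0$, and letting $l\to\infty$ gives $\theta R\to\zeta_0$. By (4.2) and $|p|\le R$, also $\theta|p|\to\zeta_0$.

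Now suppose $k\theta^2\to s$. By (4.3) and Lemma 2.3,

$$d_k-o(1)\le\theta|\bar y-y_k|\le d_k+\theta.$$

Thus $e_k=d_k/\zeta_0+o(1)$, and it remains to show that $d_k\to\zeta_0\exp(-s)$. The upper bound follows from $d_k\le d_j(1+\theta^2)^{-(k-j)}$.

For the lower bound, let $j<a<a'$. The Cauchy–Schwarz inequality and (2.1) give

$$|y_{a'+1}-y_{a+1}|^2\le(a'-a)\sum_{l=a+1}^{a'}\tau_l^2\le\tfrac12(a'-a)(d_a^2-d_{a'}^2).$$

Each step has length at most one, so (4.3) yields

$$d_a-d_{a'}\le\theta\sqrt{\tfrac12(a'-a)(d_a^2-d_{a'}^2)}+o(1).$$

Fix an integer $q>s$ and divide $[j+1,k]$ into $q$ nearly equal parts. From any subsequence, extract one along which the values of $d$ at the division points converge, say to $\zeta_0=\phi_0\ge\dots\ge\phi_q$. Then

$$(\phi_l-\phi_{l+1})^2\le\frac s{2q}(\phi_l^2-\phi_{l+1}^2),$$

so $\phi_{l+1}\ge(1-s/q)\phi_l$. Hence $\liminf d_k\ge\zeta_0(1-s/q)^q$. Let $q\to\infty$. □

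## 5 The exact average rate

Choose, measurably in $L$, a unit vector $w\in L^\perp$ closest to $\mathcal K^\circ$. Then $\operatorname{dist}(w,\mathcal K^\circ)=\beta(L)$, since both are the sine of the angle between $L^\perp$ and $\mathcal K^\circ$. Put $\zeta:=\langle u,w\rangle$. This variable is independent of $L$ and is distributed as a coordinate of a uniform unit vector in $\mathbf R^m$. Along any sequence converging to an instance of type I, we have $\zeta\to\zeta_0$.

We use two classical facts about conic intrinsic volumes.

* *Steiner formula* [14, Section 3]. Let $Q$ be a closed convex cone in dimension $l$, and let $\xi$ be a uniform unit vector. The law of $|P_Q\xi|^2$ is the mixture of the laws $\mathrm{Beta}(\frac i2,\frac{l-i}2)$, $0\le i\le l$, with weights $v_i(Q)$. The extreme laws are point masses at $0$ and $1$. This may be taken as the definition of $v_i$.
* *Crofton formula* [17, Section 6.5]. If $M$ is a uniform subspace of codimension $m-1$, then $\mathbb E\,v_1(\mathcal K\cap M)=v_m(\mathcal K)$.

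For a proper cone $Q$ in dimension at least two, the Steiner formula shows that $v_1(Q)$ is a positive multiple of the spherical boundary area of $Q^\circ$. With positive probability $\mathcal K\cap M$ is proper in $M$. Hence the constant $\kappa$ in (1.1) is positive.

The upper bound in the next lemma is the leading term of the tube estimate in [2, Theorem 1.5]. An exact formula, going back to Glasauer, is noted there for cones whose small angular neighborhoods are convex. That condition fails for $\mathcal S^n_+$ with $n\ge3$, so we give a proof for all proper cones.

**Lemma 5.1 (Small entry angles).** *The function $\Lambda(t):=\mathbb P(0<\beta(L)<t)$ satisfies $\Lambda(t)\sim2\kappa t$ as $t\downarrow0$.*

*Proof.* Consider the events

$$A_t:=\{\text{feasible and }|p|>1/t\},\qquad A'_t:=\{0<\beta(L)<t\zeta\}.$$

The feasible set is $\{x\in\mathcal K\cap M:\langle u,x\rangle=1\}$, so $A_t=\{0<|P_{\mathcal K\cap M}u|<t\}$. Condition on $M$ and apply the two formulas above. Only the term $i=1$ contributes to first order, and

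$$\mathbb P(A_t)\sim at,\qquad a:=\sqrt{2/\pi}\,\mu_{N-m}\,v_m(\mathcal K).$$

On $A_t$ we have $\vartheta(L)\le Ct$. Indeed, $\alpha(L)\le\operatorname{dist}(p,L)/|p|=1/|p|$, and if $\beta(L)>0$ then Lemma 2.1 gives $|p|\le2/(c_0\beta(L))$.

Fix $\eta\in(0,1)$ and consider

$$B_t:=\big(A_t\setminus A'_{(1+\eta)t}\big)\cup\big(A'_{(1-\eta)t}\setminus A_t\big).$$

No sequence from these events, with $t\to0$, has a simple limit. A limit of type II is excluded by $\vartheta(L)\to0$. In cases (2) and (3) of Proposition 4.1, the instances eventually lie in neither $A_t$ nor $A'_{(1-\eta)t}$. In case (4), the relation $\beta(L)|p|/\zeta\to1$ contradicts membership in $B_t$. By Corollary 3.3, $\mathbb P(B_t)=o(t)$. Since $\eta$ is arbitrary,

$$\mathbb E\,\Lambda(t\zeta)=\mathbb P(A'_t)\sim at.$$

Let $X$ be an independent chi variable with $m$ degrees of freedom. Then $\mathbb EX=\mu_m$, and $X\zeta$ is standard normal. Since $\Lambda(t)\le Ct$ for $t>0$, dominated convergence gives $\mathbb E\,\Lambda(tX\zeta)\sim a\mu_mt$. Equivalently,

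$$\int_0^\infty\Lambda(\theta)\exp\Big(-\frac{\theta^2}{2t^2}\Big)\,d\theta\sim2\kappa t^2.$$

Karamata's Tauberian theorem, in the variable $\theta^2/2$, gives $\int_0^\theta\Lambda\sim\kappa\theta^2$ as $\theta\downarrow0$. Since $\Lambda$ is monotone, the monotone density theorem gives $\Lambda(\theta)\sim2\kappa\theta$. For both theorems, see [6, Section 1.7]. □

We can now prove the main result.

**Theorem 5.2 (Average rate of alternating projections).** *Fix a proper cone $\mathcal K$ in dimension $N$, an integer $1\le m\le N-1$, and $0\ne b\in\mathbf R^m$. Let $\mathcal A$ be standard Gaussian, and start alternating projections at the least-norm solution of $\mathcal Ay=b$. Define*

$$\hat e_k:=\begin{cases}\exp(-k\beta(L)^2)&\text{if }\beta(L)>0\text{ and }\zeta>0,\\0&\text{otherwise.}\end{cases}$$

*Then, as $k\to\infty$, the relative error satisfies*

$$\mathbb E\,|e_k-\hat e_k|=o(1/\sqrt k).\tag{5.1}$$

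*Consequently, with $\kappa$ as in (1.1) and any fixed $\varepsilon\in(0,1)$,*

$$\sqrt k\;\mathbb E\,e_k\to\frac{\sqrt\pi}2\,\kappa,\qquad\sqrt k\;\mathbb P(e_k>\varepsilon)\to\kappa\sqrt{\log(1/\varepsilon)}.$$

*The instances that fail Slater's condition contribute $o(1/\sqrt k)$ to $\mathbb E\,e_k$.*

*Proof.* Fix $T\ge1$ and $\eta>0$, and put $t=T/\sqrt k$. Since $\hat e_k\le1/(k\omega^2)$, Proposition 3.4 gives

$$\mathbb E[e_k+\hat e_k;\ \omega>t]\le\frac C{T\sqrt k}.$$

By Lemma 3.1, the event $\{\vartheta(L)<t/T^2\}$ also has probability at most $C/(T\sqrt k)$. Define

$$B_k:=\{\omega\le t,\quad\vartheta(L)\ge t/T^2,\quad|e_k-\hat e_k|>\eta\}.$$

Suppose that instances from $B_k$ converge, along a subsequence, to a simple instance. After a further extraction, one of the four cases of Proposition 4.1 applies.

In cases (1) and (2), $e_k\to0$ and eventually $\hat e_k=0$. Case (3) is incompatible with $\vartheta(L)\ge\omega/T^2$. In case (4), $k\beta(L)^2\in[T^{-2},T^2]$, so along a further subsequence $e_k$ and $\hat e_k$ have the same limit. Each case is a contradiction. By Proposition 2.5 and Corollary 3.3, $\mathbb P(B_k)=o(1/\sqrt k)$.

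The remaining instances contribute at most $\eta\,\mathbb P(\omega\le t)$. Therefore

$$\limsup_{k\to\infty}\sqrt k\;\mathbb E\,|e_k-\hat e_k|\le C/T+C\eta T.$$

Letting $\eta\downarrow0$ and then $T\to\infty$ proves (5.1).

The event $\{\zeta>0\}$ has probability $\frac12$ and is independent of $L$. By Lemma 5.1,

$$\sqrt k\;\mathbb P(\hat e_k>\varepsilon)=\frac{\sqrt k}2\,\Lambda\Big(\sqrt{\log(1/\varepsilon)/k}\Big)\to\kappa\sqrt{\log(1/\varepsilon)}.$$

Integrating over $\varepsilon\in(0,1)$, with domination supplied by $\Lambda(t)\le Ct$, gives $\sqrt k\,\mathbb E\,\hat e_k\to\kappa\sqrt\pi/2$. By (5.1), the same limit holds for $e_k$. The tail limit transfers to $e_k$ by Markov's inequality and continuity in $\varepsilon$. Finally, $\hat e_k=0$ whenever Slater's condition fails. □

The theorem also limits what can be said about the constant hidden in the generic guarantee of [8], for any fixed starting point.

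**Corollary 5.3 (Iteration counts and hidden constants).** *Take the data of Theorem 5.2, for example with $\mathcal K=\mathcal S^n_+$ and $1\le m<n(n+1)/2$.*

(1) *For $\varepsilon\in(0,1)$, let $T_\varepsilon:=\min\{k:e_k\le\varepsilon\}$. For $a>0$, the moment $\mathbb E\,T_\varepsilon^a$ is finite if and only if $a<\frac12$.*

(2) *Fix $x_0\in\mathbf E$. Run the method on the unscaled problem from $P_{\mathcal V}x_0$, with iterates $y'_k$ and limit $\bar y'$. There is $c>0$ such that, for all large $k$,*

$$\mathbb P\big(|y'_k-\bar y'|\ge c\sqrt k\big)\ge c/\sqrt k.$$

*Hence $\mathbb E|y'_k-\bar y'|=\infty$ for every $k$, and the best constant $C^*:=\sup_k\sqrt k\,|y'_k-\bar y'|$ satisfies $\mathbb E\sqrt{C^*}=\infty$.*

*Proof.* Since $e_k$ is nonincreasing, $\mathbb P(T_\varepsilon>k)=\mathbb P(e_k>\varepsilon)$. This gives (1).

For (2), let $\ell$ be the distance of the unscaled affine subspace from the origin, and let $\ell_0>0$ be a median of $\ell$. By invariance, $\ell$ is independent of the rescaled instance. The event

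$$\{0<\beta(L)<1/\sqrt k,\quad\zeta>1/2,\quad\ell\ge\ell_0\}$$

thus has probability of order $1/\sqrt k$. On it, $\zeta=\langle w,\bar y\rangle\le\beta(L)R$, so $R\ge\sqrt k/2$. By (5.1), we also have $e_k\ge\frac14$ there, apart from a set of probability $o(1/\sqrt k)$. The unscaled error from the least-norm start is then at least $\ell_0\sqrt k/8$.

By nonexpansiveness, moving the start to $P_{\mathcal V}x_0$ changes the error by at most $2|x_0|$. This proves the tail bound. The two moment assertions follow from it and from the monotonicity of $|y'_k-\bar y'|$. □

For $\mathcal S^2_+$ and $m\in\{1,2\}$, the constant is $\kappa=\sqrt2/4$. For general $n$, the volumes $v_m(\mathcal S^n_+)$ are computed in [1]. They form a distribution with mean $N/2$ and variance at most $N$ [14, Theorem 4.5]. By Chebyshev's inequality, for large $n$ some $m$ within $2\sqrt N$ of $N/2$ has $\kappa\ge cn$, with an absolute constant $c>0$. Thus the exponent $\frac12$ is the same for all matrix sizes, but the constant in the average rate cannot be bounded independently of the size.

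## References

[1] D. Amelunxen and P. Bürgisser. Intrinsic volumes of symmetric cones and applications in convex programming. *Math. Program.*, 149:105–130, 2015.

[2] D. Amelunxen and P. Bürgisser. Probabilistic analysis of the Grassmann condition number. *Found. Comput. Math.*, 15:3–51, 2015. Numbering as in arXiv:1112.2603.

[3] D. Amelunxen and M. Lotz. Average-case complexity without the black swans. *J. Complexity*, 41:82–101, 2017.

[4] H.H. Bauschke and J.M. Borwein. On the convergence of von Neumann's alternating projection algorithm for two sets. *Set-Valued Anal.*, 1(2):185–212, 1993.

[5] A. Beck. *First-Order Methods in Optimization*. SIAM, Philadelphia, 2017.

[6] N.H. Bingham, C.M. Goldie, and J.L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[7] J.M. Borwein, G. Li, and L. Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM J. Optim.*, 24(1):498–527, 2014.

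[8] D. Drusvyatskiy, G. Li, and H. Wolkowicz. Alternating projections and Sturm's error bounds in semidefinite programming. Manuscript, 2014. See also: A note on alternating projections for ill-posed semidefinite feasibility problems. *Math. Program.*, 162:537–548, 2017.

[9] M. Epelman and R.M. Freund. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. *Math. Program.*, 88:451–485, 2000.

[10] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[11] L.G. Gubin, B.T. Polyak, and E.V. Raik. The method of projections for finding the common point of convex sets. *USSR Comput. Math. Math. Phys.*, 7(6):1–24, 1967.

[12] S. Kang and H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449, 2026.

[13] E. Kostlan. Complexity theory of numerical linear algebra. *J. Comput. Appl. Math.*, 22:219–230, 1988.

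[14] M.B. McCoy and J.A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.*, 51:926–963, 2014. Numbering as in arXiv:1308.5265.

[15] H. Ochiai, Y. Sekiguchi, and H. Waki. Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis. arXiv:2401.15276, 2024.

[16] H. Ochiai, Y. Sekiguchi, and H. Waki. Exact convergence rates of alternating projections for nontransversal intersections. arXiv:2108.06026, 2021.

[17] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[18] J.F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10(4):1228–1248, 2000.
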